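# Predicting the Next Bifurcation of the Planar Gaussian Influencer's Game Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Competitors who share a niche may separate when their reach narrows. For the symmetric state of the Gaussian influencer's game, Lovett and Fu found the reach at which this happens in closed form. We show that no polynomial-time criterion does the same for clustered states, unless P = PSPACE. The input is a finite rational resource landscape in the plane, a number of identical players, a stable rest point of gradient ascent, and an interval of reaches. It is PSPACE-hard to decide whether the rest point stays stable as the reach decreases through the interval. This holds even when the players stand in pairs, the branch of rest points has no folds or jumps, and the only possible instability is the separation of one marked pair. The proof builds landscapes in which lowering the reach runs an arbitrary reversible circuit for exponentially many rounds. The instances are finely tuned: their numbers have polynomially many bits, the reach is exponentially small relative to the landscape, and the interval is exponentially short.

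## 1 Introduction

Firms, candidates and species often gather in a few niches, and one would like to know how long a niche will hold together as conditions change. For a single central niche, the question goes back to Hotelling [1] and has explicit answers in logit voting models [2] and in annealed clustering [3]. Lovett and Fu [4] answered it for the influencer's game, in which players divide each resource in proportion to their influence on it. With $N$ players and a Gaussian kernel of reach $\sigma$, the symmetric state loses stability at

$$(\sigma_0^*)^2=\frac{N-2}{N-1}\,\Lambda_{\max}(\Sigma_B),\tag{1}$$

where $\Sigma_B$ is the covariance of the resources. Below this threshold, their simulations show clusters that behave like smaller games and split in turn. This suggests that later bifurcations could be predicted cluster by cluster, by criteria resembling (1).

Here we prove a worst-case lower bound against any such extension. Given a stable clustered state in the plane, with $N$ part of the input, it is PSPACE-hard to decide whether a bifurcation occurs before a given reach (Theorem 3; Appendix A). Every cluster in our construction has two players, although (1) says that an isolated pair is stable at every reach.

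The closest earlier result is due to Goldberg, Papadimitriou and Savani [5], who proved it PSPACE-complete to compute the equilibria selected by several homotopy methods in bimatrix games. Their payoffs are arbitrary, and their paths are not required to be monotone in the parameter or stable under learning. Andrade, Frongillo and Piliouras [6] showed that replicator dynamics in matrix games can approximate general flows. In our result the players are identical, the kernel is fixed, and only the landscape is designed. The computation takes place along a branch of rest points while one parameter decreases.

We borrow several tools. The hardness of iterated reversible computation comes from Bennett [7]; see also Eppstein [8]. Computing by slowly moving a stable state goes back to Keyes and Landauer [9], and realizing gates by rotations of circles to Toffoli [10]. The elimination of fast variables is classical [11].

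## 2 Results

**The game and its branches.** Players choose positions $x_1,\dots,x_N$ in a large square $\mathbb D\subset\mathbb R^2$. All points below lie in its interior. A landscape is a finite set $\mathbb B$ of resource points with weights $B(b)>0$. With $\beta=\sigma^{-2}$, shares and payoffs are

$$G_i(\mathbf x,b)=\frac{e^{-\beta|b-x_i|^2/2}}{\sum_j e^{-\beta|b-x_j|^2/2}},\qquad u_i(\mathbf x)=\sum_bB(b)G_i(\mathbf x,b).$$

Gradient ascent is the system

$$\dot x_i=\nabla_{x_i}u_i=\beta\sum_bB(b)\,G_i(1-G_i)(b-x_i).\tag{2}$$

We call a rest point *stable* if its Jacobian is Hurwitz, meaning that all eigenvalues have negative real part. A *branch* is a family of rest points that depends continuously on the reach. Players who start on a stable branch track it if the reach changes slowly enough [11].

**The splitting test.** Fix a partition of the players into pairs. A profile is *paired* if the two members of each pair $a$ have the same position $x_a$. Let $g=g_a(b)$ be the share of either member. The *splitting matrix* of the pair is

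$$A_a^-=\beta\sum_bB(b)\Big[\beta g(1-2g)(b-x_a)(b-x_a)^\top-g(1-g)I\Big].\tag{3}$$

This is the analogue of the matrix $A^-$ in [4]. The Jacobian is the direct sum of these $2\times2$ matrices and a *paired block*, which governs motions that keep all pairs together (Lemma 1). Testing a pair at a known rest point is therefore easy. The difficulty is to know which rest point the players have reached.

**Lowering the reach runs a circuit.** A *gate* flips a target bit exactly when all bits in a given set of other bits equal 1. This control set may be empty. A *reversible circuit* $\Pi$ is a sequence of gates on $n$ bits, and a *round* is one application of $\Pi$.

From $\Pi$ and an integer $m$ in unary, we construct a game of polynomial size with one marked pair. It has a branch for each string $\mathbf y\in\{0,1\}^n$. The relevant interval of $\beta$ is divided into $2^m$ equal parts. After $t$ parts, the rest point is unstable exactly when the first bit of $\Pi^t(\mathbf y)$ is 1, and the instability separates the marked pair (Theorem 2).

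Wherever these rest points are stable, they are strict local Nash equilibria. Moreover, no deviation, however distant, gains a player more than an exponentially small amount.

**Consequences.** Choose the circuit to simulate a polynomial-space machine and to flip its first bit only on acceptance. The branch then stays stable exactly when the machine rejects (Theorem 3). A single NOT gate gives an unconditional statement: with $O(m^2)$ players and resource points, one pair changes stability at least $2^m$ times (Corollary 4).

## 3 Discussion

Formula (1) is simple because the symmetric state is the resource mean at every reach. Clustered states coexist, and the one that is occupied carries information about the past. Our construction uses this information as memory.

Each pair in the construction earns all but an exponentially small part of its payoff from a resource point of its own. In terms of payoffs it is almost an isolated two-player game. Nevertheless the two-player stability theorem of [4] does not transfer to it, because the small contested resources are far away and enter (3) multiplied by their squared distance.

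The lower bound concerns the worst case and says nothing about typical empirical landscapes. It relies on high precision and does not exclude coarse estimates of the next threshold. The initial rest point is part of the input, and we do not claim that it descends from the symmetric state. We leave open the complexity on a line and for a fixed number of players.

## 4 Methods

The reduction has four stages.

1. Each bit is stored as a square root of 1. A gate carries the radicand once around the origin, which exchanges the two roots. Repeated squaring supplies an exponentially fast clock (SI Section 3).
2. The resulting vector field is rewritten so that each equation is affine, apart from the square of its own variable (SI Section 4).
3. This system is laid out on a planar grid. Horizontal displacements carry signals along rows, and vertical displacements add them along columns. Signals can cross because each position has two coordinates (SI Section 5).
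4. Each grid node becomes a pair of players. Each link becomes a small resource held almost entirely by one pair and contested by the next (SI Section 6).

## Appendix A: Formal Theorem Statements

**Lemma 1 (Block structure).** At a paired rest point, the Jacobian of (2) is the direct sum of the paired block and the matrices $A_a^-$. If every $A_a^-$ is negative definite, the rest point is a strict local Nash equilibrium.

**Theorem 2 (Simulation).** Let $\Pi$ be a reversible circuit with $M\ge1$ gates on $n$ bits, let $m\ge1$, and put $s=n+M+m$. In time polynomial in $s$ one can construct a planar landscape with rational points and weights, an even number of paired players with one marked pair, and a rational $\theta>0$ with the following property. For $\tau\in[0,1]$ let $\sigma(\tau)=(1+\theta\tau)^{-1/2}$. For every $\mathbf y\in\{0,1\}^n$ there is a branch $\mathbf x^{\mathbf y}(\tau)$ of paired rest points such that:

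(i) For all $\tau$, the paired block is Hurwitz and every unmarked splitting matrix is negative definite.

(ii) At $\tau=t/2^m$, for $t=0,\dots,2^m$, the marked splitting matrix is negative definite if the first bit of $\Pi^t(\mathbf y)$ is 0. It has a positive eigenvalue if that bit is 1.

(iii) If the first bit of $\mathbf y$ is 0 and no gate flips it during the $2^m$ rounds, the branch is stable for all $\tau$.

(iv) For all $\tau$, no player can gain more than $2^{-s}$ by deviating.

(v) From $\mathbf y$ one can compute, in polynomial time, a ball with rational center and radius that contains $\mathbf x^{\mathbf y}(0)$ and no other rest point at $\sigma=1$.

**Theorem 3 (Hardness of the next bifurcation).** The following promise problem is PSPACE-hard under polynomial-time many-one reductions.

*Input:* A rational planar landscape, $N$ paired players with a marked pair, a rational $\theta>0$, and a rational ball in $\mathbb R^{2N}$.

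*Promise:* At $\sigma=1$ the ball contains exactly one rest point, which is paired and stable. It continues to a branch satisfying (i) down to $\sigma=(1+\theta)^{-1/2}$. Either the whole branch is stable, or the marked splitting matrix has a positive eigenvalue at its end.

*Question:* Which alternative holds?

**Corollary 4 (Repeated changes of stability).** For every $m\ge1$ there is a planar game with $O(m^2)$ players and resource points, and a branch satisfying (i), that is alternately stable and unstable at $2^m+1$ decreasing reaches.

## Supplementary Information

### SI 1. Proof of Lemma 1

The paired profiles form an invariant subspace of (2), which gives the paired block. Now displace the members of pair $a$ by $w$ and $-w$. To first order the total influence at every resource is unchanged, and hence so are the velocities of all other players. The first member's share changes by $\beta g\langle b-x_a,w\rangle$. By (2), its velocity changes by $A_a^-w$, and its partner's by $-A_a^-w$. This proves the decomposition.

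The Hessian of a member's payoff in its own position is

$$A_a^--\beta^2\sum_bB(b)g^2(1-2g)(b-x_a)(b-x_a)^\top.$$

Since $g\le1/2$, this is negative definite whenever $A_a^-$ is. ∎

### SI 2. Robust branches

A quantity is *moderate* if it is bounded by $2^{P(s)}$ for a polynomial $P$ independent of the instance. We will choose four parameters $\eta,\mu,\delta,1/R$, in this order. Each equals $2^{-P(s)}$ for a sufficiently large fixed polynomial. While one of them is being chosen, $O(\cdot)$ hides moderate constants independent of it and of the later ones. All bounds are uniform in $\tau$ and $\mathbf y$.

Consider a system $\dot\xi=\Lambda F(\xi,\tau)$, where $\Lambda$ is a positive diagonal matrix. Derivatives and $C^2$ norms refer to $\xi$, and all maps and derivatives are jointly continuous in $(\xi,\tau)$. For $K\ge1$, a continuous path $\xi(\tau)$ of zeros is *$K$-robust* if, for every $\tau$:

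- the first two derivatives of $F$ have norm at most $K$ on the ball of radius $1/K$ about $\xi(\tau)$;
- $\|(\lambda\Lambda^{-1}-DF(\xi(\tau),\tau))^{-1}\|\le K$ whenever $\operatorname{Re}\lambda\ge0$.

The second condition implies that the Jacobian $\Lambda DF$ is Hurwitz. A branch is *robust* if it is $K$-robust with $K$ moderate.

**Lemma S1 (Persistence).** Suppose that $F$ has a $K$-robust branch, and that $\|\tilde F-F\|_{C^2}\le\epsilon\le K^{-3}/16$ on the above balls. Then $\tilde F$, with the same $\Lambda$, has a $2K$-robust branch within distance $2K\epsilon$.

*Proof.* Let $J=DF(\xi(\tau),\tau)$. On the ball of radius $2K\epsilon$ we have $\|D\tilde F-J\|\le3K^2\epsilon$. The map $\xi\mapsto\xi-J^{-1}\tilde F(\xi,\tau)$ therefore has Lipschitz constant at most $3/16$ there, and it moves the center by at most $K\epsilon$. It has a unique fixed point in the ball, continuous in $\tau$. Since $3K^2\epsilon\le1/(2K)$, a Neumann series gives the bound on the inverse. The derivative bounds are immediate. ∎

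This contraction is also an algorithm. For the explicit maps used below, if $\xi(0)$ can be computed to $k$ bits in time polynomial in $s$ and $k$, then so can the perturbed point.

**Lemma S2 (Fast variables).** Consider $\dot\xi=\mu F(\xi,w,\tau)$, $\dot w=Q(\xi,w,\tau)$ along a continuous path of zeros, with the above derivative bounds for $(F,Q)$. Suppose that $Q_w$ and the reduced Jacobian $F_\xi-F_wQ_w^{-1}Q_\xi$ have resolvents bounded by $K$ on the closed right half-plane. Then for $0<\mu\le K^{-8}/6$, the path is $K'$-robust with $\Lambda=\operatorname{diag}(\mu I,I)$. Here $K'$ is polynomial in $K$ and independent of $\mu$.

*Proof.* Put $\lambda=\mu\lambda'$. The Schur complement of the matrix to be inverted is

$$\lambda'I-F_\xi-F_w(\mu\lambda'I-Q_w)^{-1}Q_\xi.$$

If $|\lambda'|\ge3K^3$, its inverse has norm at most 1. Otherwise, by the resolvent identity, it differs from its value at $\mu=0$ by at most $3K^7\mu\le1/(2K)$. Its inverse then has norm at most $2K$. Block inversion finishes the proof. ∎

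In both applications, $Q_w$ is triangular of polynomial size, with moderate entries and diagonal entries at most $-1/3$. Back substitution shows that its resolvent is moderate.

### SI 3. From a circuit to a polynomial vector field

Represent bit $k$ by $z_k\in\mathbb C=\mathbb R^2$, with $z_k=1$ for the value 0 and $z_k=-1$ for the value 1. Let gate $g\in\{1,\dots,M\}$ have target $k(g)$ and control set $C_g$, and put

$$\chi_g(z)=\prod_{l\in C_g}\frac{1-\operatorname{Re}z_l}{2}.$$

Let $\gamma_g(\vartheta)$ be the 1-periodic function equal to $e^{2\pi iM\vartheta}-1$ on $[(g-1)/M,g/M]$ and to 0 on the rest of $[0,1]$. Consider

$$\dot z_k=\bar z_k\Big(1+\sum_{g:\,k(g)=k}\chi_g(z)\gamma_g(2^m\tau)-z_k^2\Big).\tag{4}$$

Starting from the encoding of $\mathbf y$, define a path of zeros as follows. During the time slot of gate $g$, all bits other than the target stay fixed, so $\chi_g\in\{0,1\}$ is constant. If $\chi_g=0$, the target also stays fixed. If $\chi_g=1$, it rotates uniformly through the angle $\pi$. At $\tau=t/2^m$ this path encodes $\Pi^t(\mathbf y)$.

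On the path every bracket in (4) vanishes and $|z_k|=1$. The Jacobian is therefore $-2I+E$, where $E$ maps variations of the active gate's controls to its target. Thus $E^2=0$ and $\|E\|\le n$, and the resolvent has norm at most $1/2+n/4$. Within distance $1/n$ of the path, the first two derivatives of (4) are polynomially bounded. So the path is $K$-robust with $K$ *polynomial* in $n+M$.

By Lemma S1, we may change the functions $\gamma_g(2^m\tau)$ by a suitable inverse polynomial in $n+M$ and move the branch by at most $1/100$. Each $\gamma_g$ is $2\pi M$-Lipschitz. A Fejér mean of polynomial degree, with coefficients rounded to Gaussian rationals, therefore approximates it well enough. This mean is a polynomial in $e^{2\pi i2^m\tau}$ and its conjugate. Replace that exponential by

$$\omega(\tau)=\big(1+2\hat\pi i\,2^{m-l}\tau\big)^{2^l},$$

where $\hat\pi$ is a rational within $2^{-l}$ of $\pi$. The error is at most an absolute constant times $4^m2^{-l}$, so $l=2m+O(\log(n+M))$ suffices. Computing $\omega$ takes $l$ complex squarings, all of whose values are bounded by 2.

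We obtain a polynomial field $X(z,\tau)$, independent of $\mathbf y$, with a robust branch within $1/100$ of each of the above paths. Products can be written as differences of squares. Hence $X$ is computed by a straight-line program of $O(m)+\operatorname{poly}(n+M)$ rational affine operations and real squarings. Its coefficients, and its intermediate values near the branches, are moderate.

### SI 4. From the vector field to a quadratic network

Replace each squaring $u\mapsto u^2$ by

$$u\mapsto\frac{w-u}{\eta}=w^2,\qquad\text{where } w=\frac{1-\sqrt{1-4\eta u}}{2\eta}\ \text{ solves }\ w=u+\eta w^2.$$

On moderate ranges, this changes the operation by $O(\eta)$ in $C^2$. Each of the polynomially many operations amplifies errors by a moderate factor, so the new field $X_\eta$ is within $O(\eta)$ of $X$ in $C^2$. Choose $\eta$ so that Lemma S1 applies, the branches move by at most a further $1/100$, and $|\eta w|\le1/4$ throughout.

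Along the new branch, the number

$$\iota=(1-\operatorname{Re}z_1)/2$$

lies in $[-0.01,1.01]$. At $\tau=t/2^m$ it is within $0.01$ of the first bit of $\Pi^t(\mathbf y)$. Under the hypothesis of Theorem 2(iii), it is at most $0.01$ for all $\tau$.

Now introduce fast variables in the order of the program:

- An affine operation gets a variable with $\dot w=-w+(\text{that affine expression})$.
- A squaring of $u$ gets two variables, with $\dot w=-w+u+\eta w^2$ and $\dot w'=-w'+(w-u)/\eta$. Its result is $w'$.
- For each real coordinate $\xi_k$ of $z$, a final affine operation computes $w_k=\xi_k+(X_\eta)_k$.
- A *marked* variable has $\dot\xi_*=-\xi_*+\frac14\xi_*^2+\frac34\iota$. We follow its zero $\xi_*=2-2\sqrt{1-3\iota/4}$.

Let the coordinates of $z$ obey $\dot\xi_k=\mu(-\xi_k+w_k)$. The fast block is triangular with diagonal entries at most $-1/3$, and the reduced Jacobian is $DX_\eta$. Choose $\mu\le1/3$ so that Lemma S2 applies. Since $1/\mu$ is moderate, we may absorb $\mu$ into the vector field.

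Call all the variables $\xi_1,\dots,\xi_{d-1}$. We now have robust branches, with $\Lambda=I$, of a system

$$\dot\xi_j=c_j+\sum_{i<d}A_{ji}\xi_i+q_j\xi_j^2+t_j\tau.\tag{5}$$

Its coefficients are moderate rationals, $|q_j|\le1$, and $d=O(m)+\operatorname{poly}(n+M)$.

Put $\ell_*=2/5$ for the marked variable and $\ell_j=\mu/4$ for the others. Along a branch, define

$$D_j=A_{jj}+2q_j\xi_j+4\ell_j^2.$$

The slope $A_{jj}+2q_j\xi_j$ is at most $-\mu$ for unmarked variables and equals $-\sqrt{1-3\iota/4}$ for the marked one. Consequently,

$$D_j\le-\tfrac\mu2\ \ (j\ne*),\qquad D_*\le-\tfrac1{10}\ \text{ if }\iota\le0.01,\qquad D_*\ge\tfrac1{10}\ \text{ if }\iota\ge0.99.\tag{6}$$

### SI 5. From the network to a planar array

**Arrays.** An array has nodes $a\in2\mathbb Z^2$ with displacements $\zeta_a\in\mathbb R^2$. A link $e$ runs from a node $a$ to a neighbor $a'=a+2u_e$, where $u_e\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$. It has a strength $\kappa_e>0$ and an offset $o_e\perp u_e$ with $|o_e|\le1/2$. Put

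$$r_e=u_e+o_e,\qquad v_e=-u_e+o_e,\qquad \phi_e=\beta\big(\langle v_e,\zeta_{a'}\rangle-\langle r_e,\zeta_a\rangle\big)-\delta^4\tau.$$

Here $\beta=\beta(\tau)\in[1,1+\delta^4]$, and our estimates are uniform over this range. Given stiffnesses $k_a$ and constant forces $h_a$, define

$$\dot\zeta_a=h_a-k_a\zeta_a+\sum_{e\text{ into }a}\kappa_e(e^{\phi_e}-1)v_e,\tag{7}$$

$$\mathcal A_a=-k_aI+\beta\sum_{e\text{ into }a}\kappa_ee^{\phi_e}v_ev_e^\top+\beta\sum_{e\text{ out of }a}\kappa_ee^{\phi_e}r_er_e^\top.\tag{8}$$

In SI Section 6, (7) will approximate the paired dynamics and (8) the splitting matrices.

**Layout.** Add a variable $\xi_d$, which will store $\tau$. Set $c_d=q_d=0$ and $\ell_d=\mu/4$. The number $A_{dd}$ and the numbers $\alpha_{ji}$ used next are fixed below.

For $1\le j\le d$, row $j$ consists of the nodes $(p,4j)$ and column $j$ of the nodes $(4j,p)$, where $p=2,4,\dots,4d+2$. Call $(4j,4j)$ *core $j$*, and call all other nodes *relays*. Link consecutive nodes of row $j$ away from core $j$, and consecutive nodes of column $j$ toward it. Put $\mathbf n_j=\mathbf e_2+\delta\ell_j\mathbf e_1$.

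Links have strength 1 and offset 0, with two exceptions:

- The vertical link leaving the crossing $(4j,4i)$, for $i\ne j$, has offset $\delta\alpha_{ji}\mathbf e_1$.
- The links entering core $j$ from above and below have offsets $\pm\delta\ell_j\mathbf e_1$ and strengths $2\pm q_j$, respectively. For them $v_e=\pm\mathbf n_j$.

Relays have $k_a=5$ and $h_a=0$. Core $j$ has $k_a=4|\mathbf n_j|^2-\delta^2A_{jj}$ and $h_a=\delta^4c_j\mathbf n_j$.

**Scaled equations.** Use the coordinates

$$\zeta_a=\delta^3H_a\mathbf e_1+\delta^4V_a\mathbf e_2\ \text{ at relays},\qquad \zeta_a=\delta^2\xi_j\mathbf n_j+\delta^3\nu_j\mathbf e_1\ \text{ at core }j.$$

At core $j$ write $H_a=\ell_j\xi_j+\nu_j$, so that $\delta^3H_a$ is the horizontal displacement at every node. We expand (7) on a fixed ball of moderate radius in these coordinates. All remainders are in $C^2$.

A relay whose incoming horizontal link starts at $a^-$ satisfies

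$$\dot H_a=-4H_a+H_{a^-}+O(\delta).\tag{9}$$

A relay whose incoming vertical link starts at $a^-$, with direction $\varsigma\mathbf e_2$ and offset $\delta\alpha\mathbf e_1$, satisfies

$$\dot V_a=-4V_a+V_{a^-}+\varsigma\big(\alpha(H_{a^-}-H_a)+\tau\big)+O(\delta).\tag{10}$$

If the respective link is absent, the equations are $\dot H_a=-5H_a+O(\delta)$ and $\dot V_a=-5V_a$. Here we used that horizontal links exert no vertical force, while a vertical link exerts a horizontal force $O(\delta^5)$ on a relay.

At core $j$, let the subscripts $\pm$ denote the relays above and below. The two incoming exponents are

$$\phi_\pm=\pm\Big(\delta^2|\mathbf n_j|^2\xi_j+\delta^4(\ell_j\nu_j+V_\pm-\ell_jH_\pm)\Big)-\delta^4\tau+O(\delta^6).$$

Resolving (7) in the basis $\mathbf n_j,\mathbf e_1$ gives $\dot\nu_j=-4\nu_j+O(\delta)$ and

$$\delta^{-2}\dot\xi_j=c_j+A_{jj}\xi_j+q_j\xi_j^2+4\ell_j\nu_j+\sum_\pm(2\pm q_j)(V_\pm-\ell_jH_\pm)-2q_j\tau+O(\delta).\tag{11}$$

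**Elimination of the relays.** Drop the remainders. The variables $\nu,H,V$, ordered along the links, form a triangular fast block with diagonal entries $-4$ or $-5$.

At its zero we have $\nu=0$, and $H=0$ at nodes that lie on no row. By (9), $H=4^{-2|i-j|}\ell_i\xi_i$ at the crossing $(4j,4i)$. By (10), this signal enters column $j$ with the factor $\pm\alpha_{ji}$ and is divided by 4 at each of the following $2|i-j|-1$ relays. The right side of (11) thus reduces to

$$c_j+A_{jj}\xi_j+q_j\xi_j^2+\sum_{i\ne j}w_{ji}\alpha_{ji}\xi_i+p_j\tau,\qquad |w_{ji}|=(2\pm q_j)\,4^{1-4|i-j|}\ell_i.$$

The rational number $p_j$ depends only on $d$, $j$ and $q_j$. For $j=d$, the upper relay has no incoming link and all links below the core have $\varsigma=1$. Hence

$$p_d=2\sum_{k=1}^{2d-2}4^{-k}\ge\tfrac12.$$

Set $A_{dd}=-p_d$ and $\alpha_{di}=0$. For distinct $i,j<d$ set $\alpha_{ji}=A_{ji}/w_{ji}$, and set $\alpha_{jd}=(t_j-p_j)/w_{jd}$. These numbers are moderate and independent of $\delta$.

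The last reduced equation is now $\dot\xi_d=p_d(\tau-\xi_d)$. When $\xi_d=\tau$, the others are exactly (5). The reduced Jacobian is block triangular, so the branches remain robust, and $D_d=-p_d+4\ell_d^2$ also satisfies (6).

By Lemma S2, the scaled equations without remainders have $K'$-robust branches for $\Lambda=\operatorname{diag}(\delta^2I,I)$. The bound $K'$ is moderate and independent of $\delta$. By Lemma S1, for small $\delta$ these branches persist, within $O(\delta)$, under any remainders of size $O(\delta)$.

**The matrices (8).** At a relay, the horizontal links have total strength at most 2 and the vertical links at most 4. The largest eigenvalue of $\mathcal A_a$ is therefore at most $-1+O(\delta)$.

At core $j$, the incoming links contribute $(4+2\delta^2q_j\xi_j+O(\delta^4))\,\mathbf n_j\mathbf n_j^\top$. The outgoing links contribute $(2+O(\delta^3))\,\mathbf e_1\mathbf e_1^\top$. Thus

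$$\mathcal A_a=\begin{pmatrix}-2+O(\delta^2)&4\delta\ell_j+O(\delta^3)\\[2pt]4\delta\ell_j+O(\delta^3)&\delta^2(A_{jj}+2q_j\xi_j-4\ell_j^2)+O(\delta^4)\end{pmatrix}.$$

Within $O(\delta)$ of the branch of (5), its eigenvalues are

$$-2+O(\delta^2)\qquad\text{and}\qquad\delta^2\big(D_j+O(\delta)\big).\tag{12}$$

Fix $\delta$ so small that the signs in (6) survive in (12) and Lemma S1 applies. We require this even after an extra error of $\delta$ in the scaled equations and of $\delta^3$ in (8). We also require $|o_e|\le1/2$, $k_a\in[15/4,5]$, and $|\zeta_a|\le1$ on the balls in use.

### SI 6. From the array to a landscape

Let $T$ be a rational within $1/R$ of $\ln R$, and put $\theta=\delta^4/T$ and $\beta=1+\theta\tau$. Assign a pair of players to each node $a$, and write its position as

$$x_a=Ra+\zeta_a/R.$$

Mark the pair at the core of $\xi_*$. The landscape has three kinds of resource points.

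| Resource | Position | Weight |
|---|---|---|
| Home of node $a$ | $Ra+\big(h_a-\sum_{e\text{ into }a}\kappa_ev_e\big)/(k_aR)$ | $4k_a$ |
| Link $e$ out of $a$ | $b_e=R(a+r_e)-Tu_e/(2R)$ | $2\kappa_e/R$ |
| Counterweight of $e$ | $b_e'=R(a-r_e)+Tu_e/R$ | $2\kappa_e/R$ |

**Lemma S3 (Realization).** On paired profiles with all $|\zeta_a|\le1$, the velocity $\beta^{-1}\dot\zeta_a$ given by (2) differs from the right side of (7) by $O(T/R)$ in $C^2$. Moreover, $\beta^{-1}A_a^-=\mathcal A_a+O(T/R)$.

*Proof.* By (2),

$$\beta^{-1}\dot\zeta_a=R\sum_bB(b)\,g(1-g)(b-x_a).$$

We estimate the terms of this sum and of (3). The logarithm of a ratio of two influences has moderate first and second $\zeta$-derivatives, uniformly in $R$. The estimates below therefore hold with two derivatives.

At a home, every pair other than its owner has share at most $e^{-R^2/2}$. At $b_e$ and $b'_e$, the same holds for every pair other than those at the two nearest lattice points, because $|o_e|\le1/2$. Omitting these influences causes errors far below $T/R$.

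*Homes.* Here $g=1/2$. The contribution to the velocity is $h_a-\sum_{e\text{ into }a}\kappa_ev_e-k_a\zeta_a$. The contribution to $\beta^{-1}A_a^-$ is $-k_aI$.

*Links.* Let $e$ run from $a$ to $a'$. Since $|r_e|=|v_e|$ and $r_e-v_e=2u_e$,

$$\tfrac12\big(|b_e-x_a|^2-|b_e-x_{a'}|^2\big)=\langle v_e,\zeta_{a'}\rangle-\langle r_e,\zeta_a\rangle-T+O(T/R^2).$$

As $\beta T=T+\delta^4\tau$, the total share of pair $a'$ is $\psi=R^{-1}e^{\phi_e}(1+O(1/R))$.

A member of $a'$ has $g=\psi/2$, and $b_e-x_{a'}=Rv_e+O(T/R)$. Up to $O(T/R)$, the resource contributes $\kappa_ee^{\phi_e}v_e$ to its velocity and $\beta\kappa_ee^{\phi_e}v_ev_e^\top$ to its matrix.

A member of $a$ has $g=(1-\psi)/2$, so

$$g(1-g)=\tfrac14(1-\psi^2),\qquad g(1-2g)=\tfrac12\psi(1-\psi).$$

Up to $O(T/R)$, the resource contributes $\frac12\kappa_e(b_e-x_a)$ to its velocity and $\beta\kappa_ee^{\phi_e}r_er_e^\top$ to its matrix.

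*Counterweights.* The same calculation, with $2T$ in place of $T$, shows that a pair at $a-2u_e$ has share $O(R^{-2})$ of $b_e'$. Up to $O(T/R)$, the only contribution of $b_e'$ is therefore $\frac12\kappa_e(b_e'-x_a)$, to the velocity of $a$. It cancels the corresponding link term, because $b_e+b_e'-2x_a=O(T/R)$.

Adding the contributions gives (7) and (8). ∎

### SI 7. Proofs of the main results

**Proof of Theorem 2.** Passing to the scaled equations multiplies the error in Lemma S3 by $O(\delta^{-4})$. Choose $R$ so that the scaled error is at most $\delta$ and the matrix error at most $\delta^3$. The positive factor $\beta$ affects neither rest points nor stability.

SI Section 5 now provides, for every $\mathbf y$, a branch of paired rest points with Hurwitz paired block. Its splitting matrices are negative definite at relays and are described by (12) at cores. Together with (6), the properties of $\iota$ and Lemma 1, this proves (i)–(iii).

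There are $O(d^2)$ players and resource points. All data are explicit rationals with polynomially many bits, computed without reference to $\mathbf y$.

For (iv), note that every pair is within $O(1/R)$ of its home. A deviating player obtains at most a share $1/2+O(R^{-2})$ of its own home, and at most $1/3+O(R^{-2})$ of any other. It can be within $R/2$ of only one home, and its shares of the rest are exponentially small in $R^2$. Home weights lie in $[15,20]$, and $20/3<15/2$. All other resources have total weight $O(1/R)$. The gain is thus $O(1/R)$, which is below $2^{-s}$ for large $R$.

For (v), the branch of (4) starts at the encoding of $\mathbf y$. Each later starting point is obtained from the previous one by explicit formulas or by the contraction of Lemma S1. Hence $\mathbf x^{\mathbf y}(0)$ can be computed to polynomially many bits in polynomial time. By robustness, (6), (12) and Lemma 1, the full Jacobian there has a moderate inverse. The second derivatives of (2) are also moderate. So there is no other rest point within distance $2^{-P(s)}$, for a fixed polynomial $P$, and a sufficiently accurate approximation gives the ball. ∎

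**Proof of Theorem 3.** Fix a polynomial-space machine that always halts, and an input. Encode its configurations by $h$ bits. Let $\Phi$ be its step map, with halting configurations fixed. Then $\Phi$ has a Boolean circuit of polynomial size, and $\Phi^{2^h}$ maps the initial configuration to the halting one.

We use Bennett's recursion [7]. Take $h$-bit registers $X,Y,Z_1,\dots,Z_h$. Initially $X$ holds the initial configuration and the others are zero. Let $P_0(U,W)$ be the operation $W\leftarrow W\oplus\Phi(U)$, and let $P_l(U,W)$ be the sequence

$$P_{l-1}(U,Z_l),\qquad P_{l-1}(Z_l,W),\qquad P_{l-1}(U,Z_l).$$

By induction, $P_l(U,W)$ adds $\Phi^{2^l}(U)$ to $W$ and restores $Z_1,\dots,Z_l$ to zero. Thus $P_h(X,Y)$ writes the halting configuration into $Y$. It consists of $3^h$ operations $P_0$, and the two registers used by operation number $t$ can be read off the ternary digits of $t$.

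Add a flag as the first bit, an $m$-bit counter with $2^m>3^h$, and work bits, all initially zero. One round of $\Pi$, with counter value $t$, does the following:

1. If $t<3^h$, perform operation number $t$.
2. If $t=3^h$ and $Y$ is accepting, flip the flag.
3. Increment the counter modulo $2^m$.

Implement step 1 by one conditional update for each ordered pair of distinct registers. Every update in steps 1 and 2 then adds to its target a polynomial-size Boolean function of other bits. Our gates can evaluate this function into the work bits, add the result to the target, and undo the evaluation. Step 3 flips each counter bit, from highest to lowest, when all lower bits are 1. So $\Pi$ is constructible in polynomial time.

If the machine rejects, no gate flips the flag in $2^m$ rounds, and the branch is stable throughout by Theorem 2(iii). If it accepts, the flag is flipped exactly once, and the marked pair is unstable at $\tau=1$ by (ii). In both cases the branch starts at a stable rest point, and (v) supplies the ball. ∎

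**Proof of Corollary 4.** Apply Theorem 2 to one NOT gate on one bit, with $\mathbf y=0$. Then $d=O(m)$, so there are $O(m^2)$ players and resource points. By (i) and (ii), the rest point at $\tau=t/2^m$ is stable for even $t$ and unstable for odd $t$. ∎
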